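# The exact minimax gain from smoothing functional principal components in an abstract Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

When curves are fully observed, smoothed and unsmoothed principal components can have the same limit distribution, so first-order theory does not say what smoothing is worth. We determine the largest reduction in risk, relative to the first $K$ sample eigenvectors, that any estimator can guarantee. The guarantee is over a class of laws whose leading eigenvectors have Sobolev smoothness $s$ and whose curves have variance at least of order $l^{-\rho}$ beyond frequency $l$. Here $K$ is fixed, and we assume eigenvalue gaps, moment conditions of all orders and a growing effective rank in frequency blocks. If $s>\rho$, the minimax gain is asymptotic to an explicit constant times $n^{-2s/(2s-\rho)}$. It is attained by Silverman's method with a data-driven norm that uses none of the parameters of the class. If $s\le\rho$, the minimax gain is $O(n^{-2+\epsilon})$ for every $\epsilon>0$. We also expand the risk of Silverman's original estimator for rough curves with smooth eigenfunctions.

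*Keywords:* Functional PCA, Smoothing, Hilbert space, Second-order minimax theory, Perturbation theory

## 1. Introduction

Functional principal component analysis (FPCA) is the standard way of reducing a sample of curves to a few modes of variation; see Ramsay and Silverman [22] and Hsing and Eubank [13]. For fully observed curves, the sample eigenfunctions are $\sqrt n$-consistent and asymptotically normal, as shown by Dauxois et al. [7], and their stochastic expansions are given in [11]. Sharp first-order information bounds in Gaussian models are due to Koltchinskii et al. [15] and Wahl [25]. For noisy, discretely observed curves, minimax rates are established in [1, 2, 12, 26].

A sample eigenfunction is a linear combination of the curves and is therefore as rough as they are, even when the population eigenfunction is smooth. For this reason it is usually smoothed. Rice and Silverman [23] subtract a roughness penalty from the variance, and Huang et al. [14] penalize a rank-one approximation. Silverman [24] places the penalty in the norm, replacing $\|f\|^2$ by $\|f\|^2+\alpha\langle f,Rf\rangle$.

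The theory of Silverman's method is mostly of first order. Consistency is proved in [24], and general changes of norm are studied by Ocaña et al. [18]. Qi and Zhao [21] obtain error bounds and asymptotic normality. Lakraj and Ruymgaart [16] formulate the method for an abstract operator $R$ and find, for $\alpha=o(n^{-1})$, the same limit distribution as without smoothing. The evidence that smoothing reduces the risk comes from the formal expansions of Pezzulli and Silverman [19] and Silverman [24]. To our knowledge, it is not known how large the reduction can be.

Once the norm is arbitrary, as in [16], three questions arise. Which norm is best? Can it be learned from the data? Can any other estimator do better than a change of norm?

In this paper we answer these questions in the minimax sense, for a fixed number of components and under Assumptions 1–3 below. Call the *gain* of an estimator the risk of the sample eigenvectors minus its own risk. Suppose that the leading eigenvectors have smoothness $s$, and that the curves have variance at least of order $l^{-\rho}$ beyond frequency $l$. Theorem 3 shows that for $s>\rho$ the minimax gain over all estimators is asymptotic to an explicit multiple of $n^{-2s/(2s-\rho)}$. Silverman's method attains it with a single data-driven norm, shared by all components. For curves as rough as Brownian motion and a second-derivative penalty, the gain is of order $n^{-4/3}$, against a risk of order $n^{-1}$. For $s\le\rho$, no estimator can guarantee more than $n^{-2+o(1)}$. The guarantee for our estimator requires neither Gaussian data nor a covariance that commutes with $R$.

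Second-order minimax theory of this kind was developed by Golubev and Levit [10] for distribution functions and by Dalalyan et al. [6] for a shift parameter. It builds on the filter and prior variances of Pinsker [20]. Our norm uses the blockwise Stein rule [4, 8], which Dalalyan [5] applied to second-order adaptation in the shift model. The difficulty in FPCA is that the estimator is nonlinear and its noise depends on all the unknown eigenvectors, while the gain may be only slightly larger than $n^{-2}$. To bound the gain of an arbitrary estimator we use a van Trees inequality on the orthogonal group, following Wahl [25]. The new ingredient is a prior, built from nested rotations, that moves many eigenvectors together and has asymptotically the Fisher information of Pinsker's prior.

Section 2 contains the notation and assumptions. Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5.

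## 2. Theoretical framework

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and $(a\otimes b)x=\langle x,b\rangle a$. Let $X,X_1,\dots,X_n$ be independent with law $P$, mean $\mu$ and covariance operator $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_1,e_2,\dots$. Those of

$$\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X)$$

are $\hat\lambda_k$ and $\hat e_k$. Signs do not affect the loss, and in the analysis we take $\langle\hat e_k,e_k\rangle\ge0$.

Fix $K\ge1$, and regard $e=(e_1,\dots,e_K)$ and $\hat e=(\hat e_1,\dots,\hat e_K)$ as elements of $\mathbb H^K$. Operators on $\mathbb H$ act on $\mathbb H^K$ coordinatewise. An *estimator* is any measurable $K$-tuple $f$ of unit vectors computed from the sample. Its loss and its gain are

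$$\ell(f)=\sum_{k=1}^K\{1-\langle f_k,e_k\rangle^2\},\qquad G_n(f,P)=E\,\ell(\hat e)-E\,\ell(f).$$

Roughness is measured by a self-adjoint operator $R$ with an orthonormal eigenbasis $(\varphi_j)$ and eigenvalues

$$0\le r_1\le r_2\le\cdots,\qquad r_j\sim j^{2s},\quad s>0.$$

For periodic functions, a multiple of $\int(f'')^2$ gives $s=2$. Let $F_b$, $b\ge1$, be the orthogonal projection onto the span of $\{\varphi_j:b^2\le j<(b+1)^2\}$. Define $Y=(Y_1,\dots,Y_K)$ and the tail function $V$ by

$$Y_k=\lambda_k^{-1}\langle X-\mu,e_k\rangle(X-\mu),\qquad V(l)=\sum_{j\ge l}\sum_{k=1}^KE\langle Y_k,\varphi_j\rangle^2 .$$

Note that $EY=e$.

Fix constants $M$ and $M_p\ge\sqrt p$, $p\ge2$, and a sequence $\omega_b\downarrow0$ with $\omega_b\ge M/\log(b+1)$.

**Assumption 1.** $\operatorname{tr}\Sigma\le M$, and $\lambda_k-\lambda_{k+1}\ge1/M$ for $k\le K$.

**Assumption 2.** For all $f\in\mathbb H$ and $p\ge2$,

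$$\{E|\langle X-\mu,f\rangle|^p\}^{1/p}\le M_p\langle f,\Sigma f\rangle^{1/2},\qquad \sum_{k=1}^KE\langle Y_k,f\rangle^2\ge\langle f,\Sigma f\rangle/M .$$

**Assumption 3.** $\|F_b\Sigma F_b\|_{\mathcal L}\le\omega_b\operatorname{tr}(F_b\Sigma)$ for all $b$.

**Remark 1.** For a Gaussian law,

$$E\langle Y_k,f\rangle^2=\lambda_k^{-1}\langle f,\Sigma f\rangle+2\langle e_k,f\rangle^2, \tag{2.1}$$

so Assumption 1 implies Assumption 2. Assumption 3 says that no single direction dominates a high-frequency block.

For example, let $X(t)=\int_0^ta(u)\,dB(u)$ on $[0,1]$, where $B$ is Brownian motion and $a$ is nonrandom and bounded away from $0$ and $\infty$. In the cosine basis,

$$\langle X,\varphi_{j+1}\rangle=-\frac{\sqrt2}{\pi j}\int_0^1a(u)\sin(\pi ju)\,dB(u).$$

Hence $\|F_b\Sigma F_b\|_{\mathcal L}/\operatorname{tr}(F_b\Sigma)=O(1/b)$, and $V(l)$ is asymptotic to a constant times $1/l$.

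For $L,\rho,c>0$, let $\mathcal P$ be the class of laws that satisfy Assumptions 1–3 and

$$\sum_{k=1}^K\|R^{1/2}e_k\|^2\le\sum_{k=1}^Kr_k+L,\qquad V(l)\ge(1-\omega_l)\,c\,l^{-\rho}\quad(l\ge1). \tag{2.2}$$

The sum $r_1+\dots+r_K$ is the smallest possible roughness of $K$ orthonormal vectors. Thus the first condition bounds the excess roughness of the eigenvectors. The second says that the curves have at least a given roughness.

## 3. Silverman's method with a data-driven norm

Let $A$ be self-adjoint with $0\le A\le I$, and put $T=(I-A)^{1/2}$. Let $\hat g_k$ be a unit eigenvector for the $k$th largest eigenvalue of $T\hat\Sigma T$. Define $\hat\gamma(A)$ by

$$\hat\gamma_k(A)=T\hat g_k/\|T\hat g_k\|,\qquad k\le K, \tag{3.1}$$

with any measurable convention for ties and zero eigenvalues. This is Silverman's method for the norm $\|T^{-1}f\|$, in the form used in [16, 18]. His original estimator is

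$$\hat\gamma_\alpha=\hat\gamma\{\alpha R(I+\alpha R)^{-1}\}.$$

To choose the norm from the data, put

$$\hat v_b=\frac1{n^2}\sum_{i=1}^n\sum_{k=1}^K\frac{\langle X_i-\bar X,\hat e_k\rangle^2}{\hat\lambda_k^2}\,\|F_b(X_i-\bar X)\|^2,\qquad \hat a_b=\min\Big\{1,\frac{\hat v_b}{\|F_b\hat e\|^2}\Big\},$$

where $0/0=0$. With $b_n=\lceil\log n\rceil$, our estimator is

$$\tilde\gamma=\hat\gamma(\hat A),\qquad \hat A=\sum_{b\ge b_n}\hat a_bF_b . \tag{3.2}$$

It corresponds to the squared norm

$$\|f\|^2+\sum_{b\ge b_n}\frac{\hat v_b}{(\|F_b\hat e\|^2-\hat v_b)_+}\,\|F_bf\|^2,$$

in which an infinite weight imposes $F_bf=0$. Each block is penalized by its estimated noise-to-signal ratio. The estimator depends only on the sample, $K$ and the basis $(\varphi_j)$.

## 4. Asymptotic theory

Let $Q_k$ equal $(\lambda_kI-\Sigma)^{-1}$ on $e_k^\perp$ and vanish at $e_k$. Let $\mathcal Q$ be the operator on $\mathbb H^K$ that acts as $\lambda_kQ_k$ on the $k$th coordinate. In Sections 4.1 and 4.2, constants depend only on $K$ and on the quantities fixed in the assumptions.

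### 4.1. The gain of a fixed norm

We compare the smoothed estimator directly with the unsmoothed one, so that their common error cancels.

**Lemma 1.** *Under Assumption 1 there are $\delta_0,C>0$ with the following property. Let $0\le A\le I$, possibly depending on the sample, and put*

$$\delta=\|\hat\Sigma-\Sigma\|_{\mathcal L},\qquad\eta=\|A\hat\Sigma\|_{\mathcal L},\qquad u=A\hat e .$$

*If $\delta\le\delta_0$ and $\|A\Sigma\|_{\mathcal L}\le\delta_0$, then*

$$\big|\ell\{\hat\gamma(A)\}-\ell(\hat e)-\|\mathcal Qu\|^2+2\langle\mathcal Q(\hat e-e),u\rangle\big|\le C(\eta+\delta)(\|u\|^2+\delta\|u\|).$$

**Theorem 1.** *Under Assumptions 1–2 there are $\varepsilon_0,C>0$ with the following property. Let $0\le A\le I$ be nonrandom, $\tau=\operatorname{tr}(A\Sigma)$ and $\Theta=\|Ae\|^2+\tau/n$. If $\|A^{1/2}\Sigma\|_{\mathcal L}^2\le\varepsilon^2\tau$ for some $\varepsilon\in[n^{-1/2},\varepsilon_0]$, then*

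$$\Big|G_n\{\hat\gamma(A),P\}-\frac1nE\langle Y,(2A-A^2)Y\rangle+\|\mathcal QAe\|^2\Big|\le C\Big(\varepsilon\Theta+\frac{\sqrt\Theta}n+\frac1{n^2}\Big).$$

### 4.2. The gain of the data-driven norm

Put $v_b=E\|F_bY\|^2/n$. Removing a fraction $a$ of a high-frequency block saves approximately $(2a-a^2)v_b$ in variance and costs $a^2\|F_be\|^2$ in squared bias. This suggests the oracle gain

$$g_n(P)=\sum_{b\ge b_n}\max_{0\le a\le1}\{(2a-a^2)v_b-a^2\|F_be\|^2\}=\sum_{b\ge b_n}\frac{v_b^2}{v_b+\|F_be\|^2}. \tag{4.1}$$

**Theorem 2.** *For all large $n$, uniformly over the laws satisfying Assumptions 1–3,*

$$|G_n(\tilde\gamma,P)-g_n(P)|\le C\Big\{\omega_{b_n}^{1/2}\,g_n(P)+\frac{\sqrt{g_n(P)}}n+\frac1{n^2}\Big\}.$$

No smoothness condition such as (2.2) is needed here. Under these assumptions $\tilde\gamma$ never loses more than $O(n^{-2})$, and its gain is equivalent to the oracle gain whenever $n^2g_n(P)\to\infty$.

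### 4.3. The minimax gain

For $s>\rho$, define

$$N=\Big\{\frac{nL(s-\rho)(2s-\rho)}{c\rho s}\Big\}^{1/(2s-\rho)},\qquad G_n^*=\frac s{s-\rho}\,\frac{c}{nN^{\rho}} . \tag{4.2}$$

The following is our main result. The suprema are over all estimators.

**Theorem 3.** *Let $M$ be sufficiently large, depending only on $K,\rho,c$.*

*(i) If $s>\rho$, then as $n\to\infty$,*

$$\sup_f\inf_{P\in\mathcal P}G_n(f,P)\ \sim\ G_n^*\ \sim\ \inf_{P\in\mathcal P}G_n(\tilde\gamma,P).$$

*(ii) If $s\le\rho$, then $0\le\sup_f\inf_{P\in\mathcal P}G_n(f,P)=O(n^{-2+\epsilon})$ for every $\epsilon>0$.*

For $s=2$ and $\rho=1$, for instance, $G_n^*=\{16c^4/(3L)\}^{1/3}n^{-4/3}$. A tail of order $l^{-\rho}$ corresponds to curves of smoothness $\rho/2$. A polynomial improvement on $n^{-2}$ can therefore be guaranteed exactly when the eigenvectors are more than twice as smooth as the curves.

We can also compare $\tilde\gamma$ with the original method at a fixed law.

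**Corollary 1.** *Let $P$ satisfy Assumptions 1–3, with $V(l)\sim cl^{-\rho}$ and $\nu=\rho/(2s)\in(0,1)$. Suppose that every $e_j$ with $\lambda_j>0$ is in the domain of $R^{1/2}$, that $e_1,\dots,e_K$ are in the domain of $R$, and that $\beta=\|\mathcal QRe\|^2>0$. Then, for every sequence $\alpha=\alpha(n)\to0$,*

$$G_n(\hat\gamma_\alpha,P)=\{c\,\Gamma(1-\nu)\Gamma(2+\nu)+o(1)\}\frac{\alpha^\nu}n-\{\beta+o(1)\}\alpha^2+o(n^{-2/(2-\nu)}).$$

*The best such sequence has order $n^{-1/(2-\nu)}$, and its gain has order $n^{-2/(2-\nu)}$. In contrast, $n^{2/(2-\nu)}G_n(\tilde\gamma,P)\to\infty$.*

**Remark 2.** For $s=2$ and $\rho=1$, the best $\alpha$ in Corollary 1 has order $n^{-4/7}$. The range $\alpha=o(n^{-1})$ of [16] then yields a vanishing fraction of the available gain. We do not use the bound $E\|X-(I+\alpha R)^{-1/2}X\|^2=O(\alpha^2)$ stated in [16, Lemma 1]. By Fatou's lemma it forces $E\|RX\|^2<\infty$, which fails in this setting.

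### 4.4. A least favourable prior

Let $s>\rho$. Choose $\Sigma_0=\sum_j\sigma_j\varphi_j\otimes\varphi_j$ with $\sigma_1>\sigma_2>\dots>0$ and

$$h\sigma_j=c\rho j^{-\rho-1}\{1+O(1/j)\},\qquad h=\sum_{k=1}^K\sigma_k^{-1}. \tag{4.3}$$

Put $q_k=1/(h\sigma_k)$ for $k\le K$, so that $q_1+\dots+q_K=1$, and put $q_l=1$ for $l>K$. Fix $t\in(0,1)$, and let

$$d=\lfloor tN\rfloor,\qquad\Pi_j=\frac{tc\rho}{n}\,j^{-\rho-1}\{(N/j)^s-1\},\quad1\le j\le d .$$

Identify the span of $\varphi_1,\dots,\varphi_d$ with $\mathbb R^d$. For $2\le j\le d$, take $z_j\in\mathbb R^{j-1}$, with all coordinates $z_{jl}$ independent and distributed as $\mathcal N(0,q_l\Pi_j/4)$. Define

$$\kappa_j=\frac2{1+\|z_j\|^2},\qquad O_j=\begin{pmatrix}I-\kappa_jz_jz_j^\top&\kappa_jz_j\\-\kappa_jz_j^\top&\kappa_j-1\end{pmatrix}\in SO(j).$$

Extend $z_j$ by zeros and $O_j$ by the identity. Put $U_1=I$, $U_j=O_jU_{j-1}$ and $U=U_d$. This is the usual factorization of a rotation into successive spheres; see Neretin [17]. Our prior draws the Gaussian law $P_U=\mathcal N(0,U\Sigma_0U^\top)$, whose eigenvectors are $e_j=U\varphi_j$.

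**Lemma 2.** *If $M$ is sufficiently large, depending only on $\Sigma_0$ and $K$, then $\Pr(P_U\notin\mathcal P)=O(n^{-2})$.*

For $k\ne j$, let $L_{kj}=\varphi_j\varphi_k^\top-\varphi_k\varphi_j^\top$. Let $D_{kj}$ denote differentiation at $\theta=0$ along the circle $U\exp(\theta L_{kj})$. Thus $D_{kj}e_k=e_j$ and $D_{kj}e_j=-e_k$.

**Lemma 3.** *The law of $U$ has a density $\pi$ with respect to Haar measure on $SO(d)$, and $\pi$ is smooth along almost every such circle. Uniformly in $k\le K$ and $k<j\le d$,*

$$J_{kj}=E(D_{kj}\log\pi)^2\le\frac{1+o(1)}{q_k\Pi_j}.$$

The order of the factors matters. A rotation of $e_k$ towards $e_j$, $k<j$, leaves $z_{j+1},\dots,z_d$ unchanged, so the tightly concentrated high-frequency factors contribute nothing to $J_{kj}$. Since the prior fixes the mean and the eigenvalues, the bound in Theorem 3(i) cannot be beaten even if these are known and the data are Gaussian.

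## 5. Proofs

The estimators in Section 3 are translation invariant, so we take $\mu=0$. For a random element $\xi$, let $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$. We write $\xi=\mathcal O(x)$ if $\|\xi\|_p\le C_px$ for every $p$, uniformly in $n$ and in all running indices. Such bounds can be multiplied and summed, by the inequalities of Hölder and Minkowski. For Hilbert-valued martingale differences and $p\ge2$, Burkholder's inequality [3] gives

$$\Big\|\sum_i\xi_i\Big\|_p\le C_p\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2}. \tag{5.1}$$

Under Assumption 1 and for $\delta$ small, standard perturbation theory [9, 13] gives

$$|\hat\lambda_k-\lambda_k|\le\delta,\qquad\|\hat e_k-e_k-Q_k(\hat\Sigma-\Sigma)e_k\|\le C\delta^2,\qquad\|\hat Q_k-Q_k\|_{\mathcal L}\le C\delta, \tag{5.2}$$

where $\hat Q_k$ is the sample version of $Q_k$. The last bound follows from the first two and the identity $Q_k=(\lambda_kI-\Sigma+e_k\otimes e_k)^{-1}-e_k\otimes e_k$.

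**Proof of Lemma 1.** Fix $k\le K$ and note that $\eta\le2\delta_0$. The nonzero eigenvalues of $T\hat\Sigma T$ are those of $\hat\Sigma-\hat\Sigma^{1/2}A\hat\Sigma^{1/2}$. The norm of $\hat\Sigma^{1/2}A\hat\Sigma^{1/2}$ is the spectral radius of $A\hat\Sigma$, which is at most $\eta$. By Weyl's inequality, the $k$th eigenvalue $\tilde\lambda$ of $T\hat\Sigma T$ satisfies $|\tilde\lambda-\hat\lambda_k|\le\eta$.

The vector $\gamma=\hat\gamma_k(A)$ solves $(\tilde\lambda I-\hat\Sigma)\gamma=-A\hat\Sigma\gamma$. Choose its sign so that $\gamma=\chi\hat e_k+y$, with $\chi\ge0$ and $y\perp\hat e_k$. Projecting the equation onto $\hat e_k^\perp$ gives

$$y=-\tilde Q(\chi\hat\lambda_ku_k+A\hat\Sigma y),$$

where $\tilde Q$ inverts $\tilde\lambda I-\hat\Sigma$ on $\hat e_k^\perp$ and vanishes at $\hat e_k$. For small $\delta_0$ we have $\|\tilde Q-\hat Q_k\|_{\mathcal L}\le C\eta$, and hence $\|y\|\le C\|u_k\|$. Also $\|u_k\|\le\eta/\hat\lambda_k$, so $1-\chi\le\|y\|^2\le C\eta\|u_k\|$. With (5.2), this gives

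$$\|\gamma-\hat e_k+\lambda_kQ_ku_k\|\le C(\eta+\delta)\|u_k\|.$$

The $k$th term of the loss is the squared norm of the projection onto $e_k^\perp$. The projection of $\hat e_k$ has norm at most $C\delta$, and $Q_ku_k\perp e_k$. Expanding the square and summing over $k$ proves the lemma. □

We collect some facts for the next two proofs. Assumption 2 gives $BX=\mathcal O(\|B\Sigma^{1/2}\|_{HS})$ for every nonrandom bounded operator $B$. By (5.1),

$$\|B(\hat\Sigma-\Sigma)\|_{HS}=\mathcal O(n^{-1/2}\|B\Sigma^{1/2}\|_{HS}). \tag{5.3}$$

In particular $\delta=\mathcal O(n^{-1/2})$, and the complement of $\Omega_n=\{\delta\le\delta_0\}$ has probability $O(n^{-p})$ for every $p$. Bounds that involve sample eigenvalues or eigenvectors are understood to be restricted to $\Omega_n$. For a variable with bounded second moment, this restriction changes the expectation by $O(n^{-2})$.

Let $Y^{(i)}$ be the copy of $Y$ formed from $X_i$, and put

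$$Z=\frac1n\sum_i(Y^{(i)}-e),\qquad W=\mathcal Q^2Z .$$

Both have mean zero and are $\mathcal O(n^{-1/2})$. By direct calculation and (5.2),

$$\lambda_k^{-1}\hat\Sigma e_k=e_k+Z_k-\lambda_k^{-1}\langle\bar X,e_k\rangle\bar X,\qquad\hat e=e+\mathcal QZ+\mathcal O(n^{-1}). \tag{5.4}$$

Since $\lambda_kQ_k=I+\Sigma(Q_k-\lambda_k^{-1}e_k\otimes e_k)$, we also have

$$\mathcal Q=I+\Sigma B_1,\qquad\mathcal Q^2=I+\Sigma B_2, \tag{5.5}$$

where $B_1$ and $B_2$ are uniformly bounded and commute with $\Sigma$.

**Proof of Theorem 1.** Write $\Delta=\varepsilon\Theta+\sqrt\Theta/n+n^{-2}$. Since $\|A\Sigma\|_{\mathcal L}\le\varepsilon\sqrt\tau\le\varepsilon_0\sqrt M$, Lemma 1 applies on $\Omega_n$ when $\varepsilon_0$ is small.

By (5.3), $\eta=\mathcal O(\varepsilon\sqrt\tau)$, and by (5.1), $A^{1/2}Z=\mathcal O(\sqrt{\tau/n})$. By (5.5), each of

$$A^{1/2}(\mathcal QZ-Z),\qquad A^{1/2}(W-Z),\qquad\mathcal QA\mathcal QZ-AZ$$

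is $\mathcal O(\varepsilon\sqrt{\tau/n})$. Moreover $u=A\{e+\mathcal QZ+\mathcal O(n^{-1})\}=\mathcal O(\sqrt\Theta+n^{-1})$.

It follows that the remainder in Lemma 1 is $\mathcal O(\Delta)$, and that

$$\begin{aligned}\|\mathcal Qu\|^2&=\|\mathcal QAe\|^2+2\langle\mathcal QAe,\mathcal QA\mathcal QZ\rangle+\|AZ\|^2+\mathcal O(\Delta),\\ \langle\mathcal Q(\hat e-e),u\rangle&=\langle W,Ae\rangle+\langle Z,AZ\rangle+\mathcal O(\Delta).\end{aligned}$$

The terms linear in $Z$ have mean zero. Finally,

$$nE\langle Z,(2A-A^2)Z\rangle=E\langle Y,(2A-A^2)Y\rangle-\langle e,(2A-A^2)e\rangle .$$

The last inner product is at most $2\|A^{1/2}e\|^2\le C\varepsilon^2\tau$, because $e_k=\Sigma e_k/\lambda_k$. □

**Proof of Theorem 2.** Put $\varepsilon=\omega_{b_n}^{1/2}$, which exceeds $n^{-1/2}$ for large $n$. For $b\ge b_n$, write

$$\tau_b=\operatorname{tr}(F_b\Sigma),\quad\theta_b=F_be,\quad y_b=F_b\hat e,\quad m_b=v_b+\|\theta_b\|^2,\quad a_b=v_b/m_b .$$

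Then $g=g_n(P)=\sum_ba_bv_b$, and $v_b\asymp\tau_b/n$ by Assumptions 1–2. Blocks with $\tau_b=0$ contribute nothing and are omitted.

*Step 1: estimates in one block.* Assumption 3 gives $\|F_b\Sigma^{1/2}\|_{\mathcal L}\le\varepsilon\sqrt{\tau_b}$. With (5.3),

$$\|F_b\Sigma\|_{HS}\le\varepsilon\sqrt{M\tau_b},\qquad\|F_b\hat\Sigma\|_{HS}=\mathcal O(\varepsilon\sqrt{\tau_b}). \tag{5.6}$$

Apply $F_b$ to the identity $\hat e_k=\hat\Sigma e_k/\lambda_k+\hat\Sigma(\hat e_k/\hat\lambda_k-e_k/\lambda_k)$. Using (5.2) and (5.4)–(5.6), we find

$$y_b=\theta_b+F_bZ+\mathcal O(\varepsilon\sqrt{v_b}),\qquad F_bW=F_bZ+\mathcal O(\varepsilon\sqrt{v_b}). \tag{5.7}$$

Let $\zeta_i=F_b(Y^{(i)}-e)$. By Assumption 2, $\zeta_i=\mathcal O(\sqrt{\tau_b})$, and $\langle\zeta_i,x\rangle=\mathcal O(\varepsilon\sqrt{\tau_b}\|x\|)$ for nonrandom $x$. Hence $\langle F_bZ,\theta_b\rangle=\mathcal O(\varepsilon\sqrt{v_bm_b})$. Next,

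$$\|F_bZ\|^2=\frac1{n^2}\sum_i\|\zeta_i\|^2+\frac2{n^2}\sum_i\Big\langle\zeta_i,\sum_{l<i}\zeta_l\Big\rangle .$$

The first term is $v_b-\|\theta_b\|^2/n+\mathcal O(v_b/\sqrt n)$, and $\|\theta_b\|^2\le C\varepsilon^2\tau_b$ by (5.6). The summands in the second term are martingale differences of size $\mathcal O(\varepsilon\tau_b\sqrt n)$. By (5.1), $\|F_bZ\|^2=v_b\{1+\mathcal O(\varepsilon)\}$. Together with (5.7), this yields

$$\begin{gathered}\|y_b\|^2=m_b\{1+\mathcal O(\varepsilon\sqrt{a_b})\},\qquad\langle W,\theta_b\rangle=\mathcal O(\varepsilon\sqrt{v_bm_b}),\\ \langle W,y_b\rangle=\langle W,\theta_b\rangle+v_b\{1+\mathcal O(\varepsilon)\}.\end{gathered} \tag{5.8}$$

*Step 2: the estimated weights.* Replacing $(X_i,e_k,\lambda_k)$ by $(X_i-\bar X,\hat e_k,\hat\lambda_k)$ changes $F_bY^{(i)}$ by $\mathcal O(\sqrt{\tau_b/n})$. With (5.1), this gives $\hat v_b=v_b\{1+\mathcal O(n^{-1/2})\}$. We claim that

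$$\hat a_b=a_b\{1+\mathcal O(\varepsilon\sqrt{a_b}+n^{-1/2})\}. \tag{5.9}$$

On the event $\|y_b\|^2\ge m_b/2$ this follows from (5.8), because truncation at $1$ does not increase the distance to $a_b$. By (5.8) and Markov's inequality, the rest of $\Omega_n$ has probability at most $C_p(\varepsilon\sqrt{a_b})^{3p}$. There $|\hat a_b-a_b|\le1$, so its contribution to the $L^p$ norm is at most $C_p\varepsilon a_b^{3/2}$. This proves (5.9).

*Step 3: summation.* Let $F=\sum_{b\ge b_n}F_b$. By (5.6), $\|\hat A\Sigma\|_{\mathcal L}\le\|F\Sigma\|_{HS}\le M\varepsilon$, so Lemma 1 applies on $\Omega_n$ for large $n$. Here $u=\sum_b\hat a_by_b=Fu$. By (5.8), (5.9) and (5.5),

$$\|u\|^2=g\{1+\mathcal O(\varepsilon)\},\qquad\|\mathcal Qu\|^2=g\{1+\mathcal O(\varepsilon)\}.$$

For the cross term, observe that $a_b^{3/2}\sqrt{v_bm_b}=a_bv_b$, and that

$$\sum_ba_b\sqrt{v_bm_b}=\sum_b\sqrt{a_bv_b}\,\sqrt{v_b}\le C\sqrt{g/n}.$$

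Therefore (5.4), (5.8) and (5.9) give

$$\langle\mathcal Q(\hat e-e),u\rangle=\Big\langle W,\sum_ba_b\theta_b\Big\rangle+g+\mathcal O(\varepsilon g+\sqrt g/n).$$

The first term on the right has mean zero.

Finally, $\eta^2\le\sum_b\hat a_b^2\|F_b\hat\Sigma\|_{HS}^2=\mathcal O(\varepsilon^2ng)$, and $ng\le C$. The remainder in Lemma 1 is thus $\mathcal O(\varepsilon g+\sqrt g/n)$. Taking expectations, the gain equals $2g-g$ up to the stated error. □

In the next three proofs, constants connected with the prior may depend on $t$, $R$, $L$ and $\Sigma_0$. Put $\iota=N^s/n$. Since $s>\rho$, both $\iota$ and $1/N$ are of the order of a negative power of $n$. The sequence $\Pi_j$ is decreasing, $\Pi_j\le C\iota j^{-s-\rho-1}$, and $N^{2s-\rho}\asymp n$. Hence

$$\Pi_j\le C\iota\sigma_j,\qquad j\Pi_j\le\sum_{l\le d}\Pi_l\le C\iota,\qquad r_j\Pi_j\le C(\iota+N^{-1}). \tag{5.10}$$

A Riemann sum and (4.2) give

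$$\sum_{j\le d}r_j\Pi_j=\frac{tc\rho N^{2s-\rho}}n\int_0^t(x^{s-\rho-1}-x^{2s-\rho-1})\,dx+o(1)\le tL+o(1). \tag{5.11}$$

**Proof of Lemma 2.** *Step 1: the action of $U$ on a vector.* Let $x$ be a random vector in $\mathbb R^d$, independent of the $z_j$, with $x_i=\mathcal O(m_i)$ and $\sum_im_i^2\le C$. Put $x^j=U_jx$. Then $\|x^j\|=\|x\|=\mathcal O(1)$, and $x_i^j=x_i$ for $j<i$. By (5.10), $\kappa_j=2+\mathcal O(\iota)$. For $i\ge2$, the independence of $z_i$ and $x^{i-1}$ gives

$$x_i^i-x_i=(\kappa_i-2)x_i-\kappa_i\langle z_i,x^{i-1}\rangle=\mathcal O(\iota m_i+\Pi_i^{1/2}), \tag{5.12}$$

while $x_1^1=x_1$. For $j>i$,

$$x_i^j-x_i^{j-1}=\kappa_jz_{ji}(x_j-\langle z_j,x^{j-1}\rangle)=\mathcal O(\Pi_j^{1/2}m_j+\Pi_j).$$

Given $x,z_2,\dots,z_{j-1}$, this increment has mean $-E(\kappa_jz_{ji}^2)\,x_i^{j-1}$, by the sign symmetry of each coordinate of $z_j$. Let $\Delta_i=\max_{j\ge i}\|x_i^j-x_i^i\|_p$. Applying (5.1) to the centered increments and using (5.10), we obtain

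$$\Delta_i\le C_p\Pi_i^{1/2}\Big(\iota+\sum_{l>i}m_l^2\Big)^{1/2}+C\iota(\Delta_i+\|x_i^i\|_p).$$

For large $n$ it follows that, for all $j\ge i$,

$$x_i^j-x_i^i=\mathcal O\Big\{\iota m_i+\Pi_i^{1/2}\Big(\iota+\sum_{l>i}m_l^2\Big)^{1/2}\Big\}. \tag{5.13}$$

*Step 2: roughness of the eigenvectors.* Take $x=\varphi_k$ with $k\le K$. Summing the squares of (5.12) and (5.13) gives

$$\|U_j\varphi_k-\varphi_k\|=\mathcal O(\sqrt\iota),\qquad j\le d. \tag{5.14}$$

For $i>K$, the same relations and (5.14) give $(U\varphi_k)_i=-2z_{ik}+\mathcal O(\sqrt{\iota\Pi_i})$. The variables $4\sum_{k\le K}z_{ik}^2$ are independent, with means $\Pi_i$. By (5.1), (5.10) and (5.11),

$$\sum_{k\le K}\sum_{i>K}r_i(U\varphi_k)_i^2=\sum_{K<i\le d}r_i\Pi_i+\mathcal O\{(\iota+N^{-1})^{1/2}\}.$$

By (5.11) and Markov's inequality with a large exponent, this is at most $L$ with probability $1-O(n^{-2})$. The indices $i\le K$ contribute at most $r_1+\dots+r_K$. This proves the first condition in (2.2).

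*Step 3: roughness of the curves.* Take $x\sim\mathcal N\{0,\operatorname{diag}(\sigma_1,\dots,\sigma_d)\}$. By (5.10), (5.12) and (5.13), $(Ux-x)_i=\mathcal O(\sqrt{\iota\sigma_i})$. Its conditional variance given $U$ is $\|\Sigma_0^{1/2}(U^\top-I)\varphi_i\|^2$. Since $d$ is polynomial in $n$, the inequalities of Jensen and Markov and a union bound show that, with probability $1-O(n^{-2})$,

$$\|\Sigma_0^{1/2}(U^\top-I)\varphi_i\|\le\iota^{1/4}\sigma_i^{1/2}\,\mathbf 1\{i\le d\}\quad\text{for all }i.$$

On this event,

$$\|F_b(U-I)\Sigma_0^{1/2}\|_{HS}\le\iota^{1/4}\,\mathbf 1\{b^2\le d\}\,\|F_b\Sigma_0^{1/2}\|_{HS}.$$

For $\Sigma=U\Sigma_0U^\top$, the triangle inequality, (2.1) and (4.3) now give

$$\frac{\|F_b\Sigma F_b\|_{\mathcal L}}{\operatorname{tr}(F_b\Sigma)}\le C\big(b^{-1}+\iota^{1/2}\mathbf 1\{b^2\le d\}\big),\qquad\frac{V(l)}{cl^{-\rho}}\ge1-\frac Cl-2\iota^{1/4}\mathbf 1\{l\le d\},$$

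where $C$ depends only on $\Sigma_0$ and $K$. Since $\iota^{1/4}\log(d+1)\to0$, Assumption 3 and the second condition in (2.2) hold for large $M$ and $n$. Assumptions 1–2 hold for large $M$ because $P_U$ is Gaussian with eigenvalues $\sigma_j$. □

**Proof of Lemma 3.** The vector $z_j$ is the stereographic coordinate of the last column of $U_j\in SO(j)$. If $U_j$ has the Haar distribution, that column is uniform on the sphere. By right invariance, $U_{j-1}$ is then independent of it and has the Haar distribution on $SO(j-1)$. So under Haar measure the $z_j$ are independent, with densities proportional to $(1+\|z_j\|^2)^{-(j-1)}$. Therefore

$$\pi(U)\propto\prod_{j=2}^d(1+\|z_j\|^2)^{j-1}\exp\Big(-\frac2{\Pi_j}\sum_{l<j}\frac{z_{jl}^2}{q_l}\Big).$$

Along almost every circle, each $z_j$ is a rational function of $(\cos\theta,\sin\theta)$. At a pole, the corresponding factor of $\pi$ vanishes to infinite order. This proves the smoothness.

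Fix $k\le K$ and $j>k$. Write $D=D_{kj}$, $z=z_j$, $\kappa=\kappa_j$, $H=U_{j-1}$ and $y=H\varphi_k$. Right multiplication by $\exp(\theta L_{kj})\in SO(j)$ does not change $z_{j+1},\dots,z_d$. We have

$$U_j=\begin{pmatrix}H-\kappa zz^\top H&\kappa z\\-\kappa z^\top H&\kappa-1\end{pmatrix},\qquad DU_j=U_jL_{kj}.$$

The last column gives $D\kappa=\kappa\langle z,y\rangle$ and $D(\kappa z)=-y+\kappa\langle z,y\rangle z$. The other columns give $D(\kappa z^\top H)=(1-\kappa)\varphi_k^\top$ and $D(H-\kappa zz^\top H)=\kappa z\varphi_k^\top$. Hence

$$Dz=-y/\kappa,\qquad DH=z\varphi_k^\top-yz^\top H=H\sum_{l<j,\ l\ne k}\langle z,H\varphi_l\rangle L_{kl}.$$

Put $S_{kl}=D_{kl}\log\pi=-S_{lk}$. For $l<j$, this is a function of $H$ alone, and only the factors of $\pi$ with index less than $j$ contribute to it. The chain rule gives

$$S_{kj}=\frac{2(1+\|z\|^2)}{\Pi_j}\sum_{l<j}\frac{z_{jl}y_l}{q_l}-(j-1)\langle z,y\rangle+\sum_{l<j,\ l\ne k}\langle z,H\varphi_l\rangle S_{kl}.$$

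Recall that $z$ is independent of $H$. By (5.10) and (5.14), the first two terms add up to

$$\frac{2z_{jk}}{q_k\Pi_j}+\mathcal O(\sqrt{\iota/\Pi_j}),$$

and the leading term has variance $1/(q_k\Pi_j)$. Conditioning on $H$ shows that the last sum has second moment at most $(\Pi_j/4)\sum_{l<j,\,l\ne k}J_{kl}$.

Suppose inductively that $J_{k'l}\le4/(q_1\Pi_l)$ whenever $k'\le K$ and $k'<l<j$. Since $\Pi_l$ is decreasing, that second moment is at most $j/q_1\le C\iota/\Pi_j$. Thus

$$J_{kj}^{1/2}\le(1+C\sqrt\iota)(q_k\Pi_j)^{-1/2},$$

with $C$ independent of $j$. As $q_k\ge q_1$, this closes the induction for large $n$ and proves the lemma. □

**Proof of Theorem 3.** *Step 1: the gain of $\tilde\gamma$.* Let $s>\rho$ and $P\in\mathcal P$. The numbers $\xi_j=\sum_{k\le K}\langle e_k,\varphi_j\rangle^2$ lie in $[0,1]$ and sum to $K$. Hence $\sum_{j\le K}r_j(1-\xi_j)\le r_K\sum_{j>K}\xi_j$, and (2.2) gives $\sum_{j>K}(r_j-r_K)\xi_j\le L$. It follows that, uniformly over $\mathcal P$,

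$$\sum_{j\ge b_n^2}j^{2s}\xi_j\le L+o(1). \tag{5.15}$$

In (4.1), take $a=\min\{1,(b^2/N)^s\}$ in block $b$. By (5.15) and (4.2), the bias terms add up to at most

$$\{L+o(1)\}N^{-2s}=\frac c{nN^\rho}\Big\{\frac{\rho s}{(s-\rho)(2s-\rho)}+o(1)\Big\}.$$

Let $\psi(x)=1-(1-x^s)_+^2$ and $\psi_b=\psi(b^2/N)$. Summation by parts bounds the variance terms from below:

$$\sum_{b\ge b_n}\psi_bv_b\ge\frac1n\sum_{b>b_n}(\psi_b-\psi_{b-1})V(b^2)\ge\frac c{nN^\rho}\Big\{\int_0^1x^{-\rho}\,d\psi(x)-o(1)\Big\}.$$

Here we used $b_n^2/N\to0$ and the fact that the points $b^2/N$ have vanishing mesh in $[0,1]$. The integral equals $2s^2/\{(s-\rho)(2s-\rho)\}$. Subtracting the bias terms, we obtain

$$g_n(P)\ge\{1-o(1)\}G_n^*. \tag{5.16}$$

Since $n^2G_n^*\to\infty$, Theorem 2 gives $\inf_{\mathcal P}G_n(\tilde\gamma,P)\ge\{1-o(1)\}G_n^*$.

*Step 2: the risk of $\hat e$ under $P_U$.* For $k\le K$ and $j\ne k$, put

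$$w_{kj}=\frac{\sigma_k\sigma_j}{n(\sigma_k-\sigma_j)^2}.$$

For Gaussian data, $\Xi=n\hat\Sigma/(n-1)-\Sigma$ is distributed as an average of $n-1$ independent copies of $X\otimes X-\Sigma$. The eigenprojection of a simple eigenvalue is analytic in the operator, and the loss is bounded. With (5.2), this gives

$$\ell(\hat e)=\sum_{k\le K}\|Q_k\Xi e_k\|^2+\mathcal T(\Xi,\Xi,\Xi)+O(\|\Xi\|_{\mathcal L}^4)$$

for a bounded trilinear form $\mathcal T$. By independence, only the $n-1$ diagonal terms contribute to the mean of the cubic term, which is therefore $O(n^{-2})$. Hence, for every $U$,

$$E\,\ell(\hat e)=\sum_{k\le K}\sum_{j\ne k}w_{kj}+O(n^{-2}). \tag{5.17}$$

The left side does not depend on $U$, by equivariance.

*Step 3: the Bayes risk of an arbitrary estimator.* Let $f$ be any estimator. Expectations in this step are over both $U$ and the sample, and $\mathcal R=E\,\ell(f)$. The coordinates of $X$ beyond $d$ are independent of the first $d$, and their law does not depend on $U$. Let $p_U$ be the likelihood of the first $d$ coordinates. For $k\le K$ and $j\le d$ with $j\ne k$,

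$$D_{kj}\log p_U=(\sigma_j^{-1}-\sigma_k^{-1})\sum_{i=1}^n\langle X_i,e_k\rangle\langle X_i,e_j\rangle .$$

Given $U$, this has mean zero and variance $1/w_{kj}$. Thus $D_{kj}\log(p_U\pi)$ has second moment $w_{kj}^{-1}+J_{kj}$.

Integrate by parts along the circles of Lemma 3, using the right invariance of Haar measure. This gives

$$E\{\langle f_k,e_k\rangle\langle f_k,e_j\rangle\,D_{kj}\log(p_U\pi)\}=E\langle f_k,e_k\rangle^2-E\langle f_k,e_j\rangle^2\ge1-2\mathcal R .$$

By the Cauchy–Schwarz inequality and $(1-2\mathcal R)_+^2\ge1-4\mathcal R$,

$$E\langle f_k,e_j\rangle^2\ge(1-4\mathcal R)\frac{w_{kj}}{1+w_{kj}J_{kj}} .$$

Let $S$ be the sum of the fractions on the right over all these pairs $(k,j)$. Then $\mathcal R\ge(1-4\mathcal R)S$ and $S=O(n^{-1})$. So

$$\mathcal R\ge S-4S^2=S-O(n^{-2}). \tag{5.18}$$

*Step 4: the constant.* By (5.17) and (5.18), the average of $G_n(f,P_U)$ over the prior is at most

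$$\sum_{k\le K}\Big(\sum_{j\le d,\ j\ne k}\frac{w_{kj}^2J_{kj}}{1+w_{kj}J_{kj}}+\sum_{j>d}w_{kj}\Big)+O(n^{-2}).$$

For fixed $j$ we have $\Pi_j\asymp\iota$. By Lemma 3, any fixed number of terms of the first sum therefore contributes $O(n^{-1}N^{-s})=o(G_n^*)$. As $j\to\infty$, $nw_{kj}\sim q_kc\rho j^{-\rho-1}$. Lemma 3 then gives

$$w_{kj}J_{kj}\le\frac{1+o(1)}{t\{(N/j)^s-1\}}\qquad(n,j\to\infty,\ j\le d).$$

Since $\sum_{k\le K}q_k=1$, the average gain is at most

$$\frac c{nN^\rho}\Big\{\int_0^t\frac{\rho x^{-\rho-1}}{1+t(x^{-s}-1)}\,dx+t^{-\rho}+o(1)\Big\},$$

uniformly in $f$. The Riemann sums converge because the integrand is at most $\rho t^{-1}x^{s-\rho-1}$.

Gains lie in $[-K,K]$, so by Lemma 2 the same bound holds for $\inf_{\mathcal P}G_n(f,P)$. As $t\uparrow1$, the integral plus $t^{-\rho}$ tends to $\rho/(s-\rho)+1=s/(s-\rho)$. Together with Step 1, this proves (i).

*Step 5: the case $s\le\rho$.* The estimator $\hat e$ has gain zero. Take $s'>\rho$, and replace $r_j$ by $\max(r_j,j^{2s'})$ for $j>K$. The resulting class is contained in $\mathcal P$. By (i), the minimax gain over $\mathcal P$ is $O(n^{-2s'/(2s'-\rho)})$. Taking $s'$ close to $\rho$ proves (ii). □

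**Proof of Corollary 1.** Let $A=\alpha R(I+\alpha R)^{-1}$ with $\alpha>0$, so that $2A-A^2=I-(I+\alpha R)^{-2}$. The function

$$\bar V(x)=\sum_{j:\,r_j>x}\sum_{k\le K}E\langle Y_k,\varphi_j\rangle^2$$

is bounded and satisfies $\bar V(x)\sim cx^{-\nu}$ as $x\to\infty$. By Fubini's theorem and dominated convergence,

$$E\langle Y,(2A-A^2)Y\rangle=\int_0^\infty\frac{2\bar V(x/\alpha)}{(1+x)^3}\,dx\sim c\,\Gamma(1-\nu)\Gamma(2+\nu)\,\alpha^\nu .$$

By Assumption 2, $\tau=\operatorname{tr}(A\Sigma)\asymp\alpha^\nu$ as well. For every $m$,

$$\|A^{1/2}\Sigma\|_{\mathcal L}^2\le\sum_j\lambda_j^2\langle e_j,Ae_j\rangle\le\alpha\sum_{j\le m}\lambda_j^2\|R^{1/2}e_j\|^2+\lambda_{m+1}\tau .$$

As $\nu<1$, the left side is $o(\tau)$, and Theorem 1 applies with $\varepsilon\to0$. Also $Ae/\alpha\to Re$, so $\|\mathcal QAe\|^2\sim\beta\alpha^2$ and $\Theta\asymp\alpha^2+\alpha^\nu/n$. Since $\sqrt\Theta/n\le\Theta/\log n+n^{-2}\log n$ and $2/(2-\nu)<2$, the expansion follows. Maximizing it gives the stated orders.

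Finally, $e_1,\dots,e_K$ are in the domain of $R$. Hence (5.15) holds with $2s$ in place of $s$ and with any $L>0$. Since $2s>\rho$, so does (5.16). Its right side is then asymptotic to a constant times $L^{-\rho/(4s-\rho)}n^{-2/(2-\nu)}$. Apply Theorem 2 and let $L\downarrow0$. □

## References

[1] R. Belhakem, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data, Scandinavian Journal of Statistics, doi:10.1111/sjos.12719.

[2] N. Bourarach, F. Picard, V. Rivoirard, A. Roche, Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes, arXiv:2605.06417 (2026).

[3] D.L. Burkholder, Explorations in martingale theory and its applications, in: Lecture Notes in Mathematics 1464, Springer, Berlin, 1991, pp. 1–66.

[4] L. Cavalier, A.B. Tsybakov, Sharp adaptation for inverse problems with random noise, Probability Theory and Related Fields 123 (2002) 323–354.

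[5] A.S. Dalalyan, Stein shrinkage and second-order efficiency for semiparametric estimation of the shift, Mathematical Methods of Statistics 16 (2007) 42–62.

[6] A.S. Dalalyan, G.K. Golubev, A.B. Tsybakov, Penalized maximum likelihood and semiparametric second-order efficiency, The Annals of Statistics 34 (2006) 169–201.

[7] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference, Journal of Multivariate Analysis 12 (1982) 136–154.

[8] S.Yu. Efromovich, M.S. Pinsker, Learning algorithm for nonparametric filtering, Automation and Remote Control 45 (1984) 1434–1440.

[9] D.S. Gilliam, T. Hohage, X. Ji, F. Ruymgaart, The Fréchet derivative of an analytic function of a bounded operator with some applications, International Journal of Mathematics and Mathematical Sciences (2009).

[10] G.K. Golubev, B.Y. Levit, On the second order minimax estimation of distribution functions, Mathematical Methods of Statistics 5 (1996) 1–31.

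[11] P. Hall, M. Hosseini-Nasab, On properties of functional principal components analysis, Journal of the Royal Statistical Society: Series B 68 (2006) 109–126.

[12] P. Hall, H.-G. Müller, J.-L. Wang, Properties of principal component methods for functional and longitudinal data analysis, The Annals of Statistics 34 (2006) 1493–1517.

[13] T. Hsing, R. Eubank, Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators, Wiley, 2015.

[14] J.Z. Huang, H. Shen, A. Buja, Functional principal components analysis via penalized rank one approximation, Electronic Journal of Statistics 2 (2008) 678–695.

[15] V. Koltchinskii, M. Löffler, R. Nickl, Efficient estimation of linear functionals of principal components, The Annals of Statistics 48 (2020) 464–490.

[16] G.P. Lakraj, F. Ruymgaart, Some asymptotic theory for Silverman's smoothed functional principal components in an abstract Hilbert space, Journal of Multivariate Analysis (2017), doi:10.1016/j.jmva.2016.12.004.

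[17] Yu.A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, Duke Mathematical Journal 114 (2002) 239–266.

[18] F.A. Ocaña, A.M. Aguilera, M.J. Valderrama, Functional principal components analysis by choice of norm, Journal of Multivariate Analysis 71 (1999) 262–276.

[19] S. Pezzulli, B.W. Silverman, Some properties of smoothed principal components analysis for functional data, Computational Statistics 8 (1993) 1–16.

[20] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems of Information Transmission 16 (1980) 120–133.

[21] X. Qi, H. Zhao, Some theoretical properties of Silverman's method for smoothed functional principal component analysis, Journal of Multivariate Analysis 102 (2011) 741–767.

[22] J.O. Ramsay, B.W. Silverman, Functional Data Analysis, 2nd ed., Springer, 2005.

[23] J.A. Rice, B.W. Silverman, Estimating the mean and covariance structure nonparametrically when the data are curves, Journal of the Royal Statistical Society: Series B 53 (1991) 233–243.

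[24] B.W. Silverman, Smoothed functional principal components analysis by choice of norm, The Annals of Statistics 24 (1996) 1–24.

[25] M. Wahl, Lower bounds for invariant statistical models with applications to principal component analysis, arXiv:2005.06869 (2020).

[26] S. Yan, F. Yao, Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228 (2026).
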